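# Exact Facet Conditions for the Pickup and Delivery Travelling Salesman Polytope, and Its Dimension under Arbitrary Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric travelling salesman problem with precedence constraints. For every partial order we give a minimal equation system and the dimension of the associated polytope. For the pickup and delivery travelling salesman problem (PDTSP) with at least two requests, we then determine exactly which order matching, precedence, lifted subtour elimination and generalised order constraints define facets. The last class, previously reported not to define facets, contains exponentially many. We also strengthen the first and third classes and obtain further facets.

**Keywords.** Travelling salesman problem, partial orders, pickup and delivery, dimension, facets.

## 1 Introduction

The symmetric travelling salesman problem (TSP) asks for a cheapest tour through the vertices of an undirected graph. Routing applications often restrict the order of the visits. In the pickup and delivery travelling salesman problem (PDTSP) there are $n$ requests, each consisting of a pickup that must be visited before its own delivery. Other partial orders arise in the TSP with backhauls [9], in the ordered TSP [1], and when a request has several pickups [3].

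The polyhedral study of the PDTSP began with Ruland [13] and Ruland and Rodin [14]. Dumitrescu [6] proved that its polytope has dimension $2n^2-n-2$ and gave sufficient conditions for three classes of inequalities to define facets. Dumitrescu, Ropke, Cordeau and Laporte [7] combined this analysis with further valid inequalities in a branch-and-cut algorithm. We know of no later extension of these facet theorems. For the asymmetric problem, dimension and facet results were obtained by Balas, Fischetti and Pulleyblank [4]; see also Ascheuer [2]. Our polytope is a projection of theirs, and facets need not survive projection.

In this paper we extend all four theorems of [6]. Theorem 3.3 gives the dimension of the symmetric polytope for every partial order. Applying it to parts of a tour, we prove the following for the PDTSP with $n\ge2$.

- **Order matching constraints.** In [6] the handle consists of pickups only. We show that no other handle gives a facet. A strengthened inequality gives a facet for every handle that at least two requests leave (Section 5.1).
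- **Precedence constraints.** Of these $4^n-3^n$ inequalities, $2n$ hold with equality on all tours, and all the others define facets (Section 5.2). The theorem of [6] covers at most $n3^{n-1}$ of them.
- **Lifted subtour elimination constraints.** In [6] some request must leave the set and none may enter it. One additional term removes the second restriction. We also classify the original inequalities (Section 5.3).
- **Generalised order constraints.** These are reported not to define facets in [6, Observation 4.4], on the evidence of small instances. We give a necessary and sufficient facet condition, which at least $(1-o(1))11^n$ of them satisfy (Section 5.4). The three facet theorems of [6] together cover $O(n3^n)$ inequalities.

## 2 Definitions and notation

Let $N$ be a finite nonempty set of customers with a partial order $\prec$. We add a start depot $s$ below all customers and an end depot $t$ above them, and put $V=N\cup\{s,t\}$. We write $u\parallel v$ if $u$ and $v$ are distinct and incomparable, and $u\lessdot v$ if $u\prec v$ with no vertex in between. The undirected graph $G=(V,E)$ has an edge $uv$ whenever $u\parallel v$ or $u\lessdot v$.

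An *ordering* of a set always respects $\prec$. A *tour* is an ordering of $V$, and is therefore an $s$–$t$ path of $G$. If $b$ immediately follows $a$, then $(a,b)$ is an *arc* of the tour, with tail $a$. We omit the edge between the two depots, whose variable is fixed to one in [6].

**Definition 2.1** *The polytope $\mathcal P\subseteq\mathbb R^E$ is the convex hull of the incidence vectors of the tours.*

Let $E(X)$ be the set of edges inside $X$, and $[X:Y]$ the set of edges between $X$ and $Y$. The corresponding sums of variables are $x(X)$ and $x(X:Y)$. The sets of minimal and maximal elements of $X$ are $\min X$ and $\max X$.

We regard $c\in\mathbb R^E$ as a cost vector. *Shifting* $c$ at $v$ means adding a constant to all edges at $v$. A *potential* is a vector of the form $c_{uv}=\lambda_u+\lambda_v$. It gives all tours the same cost.

In the PDTSP, $N$ consists of pickups $p_1,\dots,p_n$ and deliveries $d_1,\dots,d_n$, and the only relations on $N$ are $p_j\prec d_j$. We call $p_j$ and $d_j$ *partners*. For $X\subseteq N$ we use the following terms.

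- $X^p$ and $X^d$ are the sets of pickups and of deliveries in $X$.
- A vertex of $X$ is *loose* if its partner is outside $X$. Such a vertex lies in $\min X\cap\max X$.
- A pickup outside $X$ with partner in $X$ is a *predecessor* of $X$. A delivery outside $X$ with partner in $X$ is a *successor* of $X$.
- A *run* of $X$ in a tour is a maximal segment contained in $X$. If there are $\rho(X)$ runs, then $x(X)=|X|-\rho(X)$.

When we describe a tour we leave out the depots and skip empty sets. A set stands for any of its orderings, subject to the first or last vertices that we prescribe. In the PDTSP every ordering of a subset of $N$ is a segment of a tour: put the remaining pickups before it and the remaining deliveries after it.

## 3 Dimension of the polytope

In this section $\prec$ is arbitrary. Let $G_\parallel$ be the incomparability graph on $N$. Transitivity gives the following fact.

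(T) *If $a\parallel b$ and $v$ is comparable with both, then $v$ is above both or below both.*

Hence the components of $G_\parallel$ can be numbered $N_1,\dots,N_k$ so that all of $N_i$ lies below all of $N_{i+1}$. Put $N_0=\{s\}$ and $N_{k+1}=\{t\}$. Every edge lies in some $E(N_i)$ or in some $[N_i:N_{i+1}]$. The latter set consists of all pairs in $\max N_i\times\min N_{i+1}$. Let $N^*$ be the union of the components with at least two vertices.

**Lemma 3.1** *Let $u\parallel v$. Join two common neighbours $a,b$ of $u$ and $v$ in $G$ if $a\,u\,v\,b$ is a segment of a tour. The resulting graph on the common neighbours is nonempty and connected.*

**Proof.** Let $L$ be the set of vertices strictly below $u$ or $v$, and $U$ the set of those strictly above $u$ or $v$. Let $M$ be the rest of $V\setminus\{u,v\}$. The common neighbours form the set $\max L\cup M\cup\min U$.

Take any $a\in\max L$ and $b\in\min U$. Order $L$ with $a$ last, then $M$, then $U$ with $b$ first. Inserting $u\,v$ anywhere between $a$ and $b$ gives a tour. Thus $a\,M\,b$ is a path of our graph. ■

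**Lemma 3.2** *If all tours have the same cost under $c$, then $c$ can be shifted so that*

$$c_{au}=c_{av}\quad\text{whenever } u\parallel v \text{ and } au,av\in E. \tag{1}$$

**Proof.** Exchanging $u$ and $v$ in a segment $a\,u\,v\,b$ gives $c_{au}-c_{av}=c_{bu}-c_{bv}$. By Lemma 3.1, $\phi(u,v)=c_{au}-c_{av}$ is independent of the common neighbour $a$. We need numbers $\lambda_v$ with $\phi(u,v)=\lambda_u-\lambda_v$. Since $\phi$ is antisymmetric, it suffices that $\phi$ sums to zero around every chordless cycle of $G_\parallel$.

It is classical that no such cycle has length five or more [8]. Indeed, suppose that $u_i\prec u_{i+2}$ on such a cycle. Then (T) gives $u_i\prec u_{i+3}$ and $u_{i+1}\prec u_{i+3}$. So $u_j\prec u_{j+2}$ all the way round, which is impossible.

For a triangle, take a maximal vertex among those strictly below at least one of its three vertices. It is a common neighbour of all three, so the sum vanishes.

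Now let $u,v,u',v'$ be a chordless cycle, with $u\prec u'$ and $v\prec v'$. Choose saturated chains from $u$ to $u'$ and from $v$ to $v'$. Every vertex of one chain is incomparable with every vertex of the other. The cycle sum

$$\phi(u,v)-\phi(u',v)+\phi(u',v')-\phi(u,v')$$

telescopes along both chains, so we may assume that $u\lessdot u'$ and $v\lessdot v'$. The common neighbour $v'$ gives $\phi(u,v)-\phi(u',v)=c_{v'u}-c_{v'u'}$. The common neighbours $u'$ and $u$ give

$$\phi(u,v')-\phi(u',v')=(c_{u'u}-c_{u'v'})-(c_{uu'}-c_{uv'}),$$

which is the same number. The sum is again zero. ■

**Theorem 3.3** *For every partial order, the equations*

$$x(v:V\setminus\{v\})=2\quad(v\in N^*),\qquad x(N_i:N_{i+1})=1\quad(i=0,\dots,k) \tag{2}$$

*form a minimal equation system for $\mathcal P$. Hence $\dim\mathcal P=|E|-|N^*|-k-1$.*

**Proof.** The equations are clearly valid. Suppose that a combination of their left-hand sides vanishes, with multipliers $\lambda_v$ on the degree equations. If $u\parallel v$, the edge $uv$ gives $\lambda_u+\lambda_v=0$. For a common neighbour $a$, the edges $au$ and $av$ occur in the same equations of the second kind, so $\lambda_u=\lambda_v$. Thus $\lambda=0$. The other equations have disjoint nonempty supports, so (2) is independent.

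Now let $c$ be constant on tours. We must show that $c$ is spanned by the left-hand sides of (2). Every potential is, because the degree equation of a vertex outside $N^*$ is a sum of one or two equations of the second kind. We may therefore assume (1). As $\max N_i$ and $\min N_{i+1}$ are antichains, $c$ is constant on each $[N_i:N_{i+1}]$. It remains to prove that $c$ is a constant $\gamma_i$ on each $E(N_i)$, since shifting by $-\gamma_i/2$ on $N_i$ then finishes the proof.

If $u\lessdot v$ and $a$ is incomparable with both, two applications of (1) give

$$c_{au}=c_{uv}=c_{av}. \tag{3}$$

Consider two edges $au,av$ of $G_\parallel$. If $u\parallel v$, their costs agree by (1). If $u\prec v$, then $a$ is incomparable with every vertex of a saturated chain from $u$ to $v$, and the costs agree by (3). So $c$ is a constant $\gamma_i$ on the incomparable pairs in $N_i$.

Finally let $u\lessdot v$ in $N_i$, and let $u=u_0,\dots,u_l=v$ be a shortest path in $G_\parallel$. By (T), $u_j\prec u_{j'}$ whenever $j'\ge j+2$. Hence $l\le3$. If $l=2$, then $c_{uv}=\gamma_i$ by (3).

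If $l=3$, choose $b$ with $u\lessdot b\preceq u_2$. The vertex $u_1$ is incomparable with $u$ and $u_2$, hence with $b$. So $c_{ub}=\gamma_i$ by (3). Moreover $b\ne v$, because $v\parallel u_2$. Two distinct upper covers of $u$ are incomparable, so (1) gives $c_{uv}=c_{ub}=\gamma_i$. ■

**Corollary 3.4** *If $|N|\ge2$ and $G_\parallel$ is connected, then the vectors that are constant on tours are exactly the potentials, and $\dim\mathcal P=|E|-|V|$.*

This applies whenever there are two or more independent requests, whatever their internal orders. For the PDTSP, $|E|=2n^2+n$, and we recover the dimension found in [6].

## 4 Valid inequalities for the PDTSP polytope

From now on we consider the PDTSP with $n\ge2$. A tour is *tight* for an inequality if it satisfies it with equality. Reversing tours while exchanging all partners and the two depots is a symmetry of $\mathcal P$ [6, Proposition 4.1]. We call it *reversal*.

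### 4.1 Valid inequalities in the literature

For a *handle* $H\subseteq N$, put $K=N\setminus H$ and $R=\{j:p_j\in H,\ d_j\in K\}$. An *exit* is an arc from $H$ to $K$. Counting arcs by their tails shows that a tour has $|H|-x(H)-x(H:t)$ exits.

The *order matching constraints* [13, 6], later generalised by Cordeau [5], are

$$x(H)+\sum_{j\in J}x_{p_jd_j}\le|H|\qquad(\emptyset\ne J\subseteq R). \tag{4}$$

The *precedence constraints* [13] say that a tour has an exit when $R\neq\emptyset$:

$$x(H)+x(H:t)\le|H|-1\qquad(R\ne\emptyset). \tag{5}$$

This is equivalent to inequality (9) of [6] with $U=K\cup\{s\}$.

Let $S\subseteq N$ contain a pickup $p$ and its partner, and let $O$ be the set of successors of $S$. The *lifted subtour elimination constraint* [6] is

$$x(S)+x(p:O)\le|S|-1. \tag{6}$$

Let $S_1,\dots,S_m\subseteq N$ be disjoint, with $m\ge2$ and indices taken modulo $m$. Suppose that each $S_h$ contains a pickup $y_h$ whose delivery $z_{h+1}$ lies in $S_{h+1}$. The *generalised order constraint* [4, 13] says that the sets cannot all be single runs:

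$$\sum_{h=1}^m x(S_h)\le\sum_{h=1}^m|S_h|-m-1. \tag{7}$$

### 4.2 New valid inequalities

We strengthen (4) and (6) with edges at the depots. Call an exit *bad* if it is not of the form $(p_j,d_j)$.

**Proposition 4.1** *For every $H\subseteq N$, the inequality*

$$x(H)+x(H:t)+\sum_{j\in R}x_{p_jd_j}\le|H| \tag{8}$$

*is valid, and its tight tours are those without bad exits. If $R\ne\emptyset$, some tour is not tight.*

**Proof.** The slack is the number of bad exits. Let $j\in R$, and let $v$ be a vertex of another request. Then $(p_j,v)$ or $(v,d_j)$ is a bad exit, and each of these arcs lies on a tour. ■

**Remark 4.2** Put $b_{p_j}=1-x_{p_jd_j}$ and $b_{d_j}=1-x_{d_jt}$. Then (8) says that the incomparable pairs in $H$ have total weight at most $\sum_{v\in H}b_v$. This is a fractional form of Hakimi's orientation condition [10]. For $x\ge0$, finding a most violated inequality (8) is a selection problem, which one minimum cut computation solves [12].

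**Proposition 4.3** *Let $S,p,O$ be as in (6), and let $I$ be the set of predecessors of $S$. Put $\varepsilon=1$ if $I\ne\emptyset$ and $\varepsilon=0$ otherwise. The following inequality is valid:*

$$x(S)+x(p:O)+\varepsilon x_{sp}\le|S|-1. \tag{9}$$

**Proof.** Let $l=x(p:O)+\varepsilon x_{sp}\le2$. We need $\rho(S)\ge l+1$.

If $S$ is a single run, then $p$ is not its last vertex. The vertex before the run is not in $O$, and it is not $s$ when $I\ne\emptyset$. So $l=0$.

If $l=2$, then $p$ is a run by itself and is followed by a vertex of $O$. The pickup of that vertex lies in an earlier run, and the partner of $p$ lies in a later one. So $\rho(S)\ge3$. ■

## 5 Facets of the PDTSP polytope

We use two standard criteria [11] for a valid inequality $wx\le w_0$. The first relies on Corollary 3.4.

(F1) Suppose that some but not all tours are tight. The inequality defines a facet if every $c$ that is constant on the tight tours can be reduced to zero by shifting and adding a multiple of $w$.

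(F2) The inequality does not define a facet if its face is strictly contained in a face other than $\mathcal P$.

In each application of (F1), $c$ is such a vector and $c_0$ is its current value on the tight tours.

A *frame* of $X\subseteq N$ is a pair $(a,b)$ such that some tour has a segment $a\,X\,b$ and is tight for every ordering of $X$ in that segment. We call $a$ a *left end* and $b$ a *right end*.

Suppose that all tours with $\rho(X)=1$ are tight. Then every customer outside $X$ is a left end unless it is a successor, and a right end unless it is a predecessor. Likewise $s$ is a left end if $X$ has no predecessor, and $t$ is a right end if $X$ has no successor.

**Lemma 5.1** *Let $|X|\ge2$, let $y$ be loose in $X$, and take a nonempty family of frames of $X$. If $|X|=2$, assume that these frames are the edges of a connected graph. Then there are numbers $\lambda_v$, $v\in X$, such that:*

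- *$c_{uv}=\lambda_u+\lambda_v$ on $E(X)$;*
- *for each frame $(a,b)$ of the family, $c_{av}-\lambda_v$ is constant on $\min X$, and $c_{vb}-\lambda_v$ is constant on $\max X$.*

**Proof.** The incomparability graph of $X$ is connected through $y$. For a single frame, apply Corollary 3.4 to $X$ with depots $a$ and $b$. If $|X|\ge3$, then $\lambda$ is determined by the costs on the complete graph $E(X)$, so it does not depend on the frame. If $X=\{y,v\}$, it is determined by $c_{yv}$ and by $c_{av}-c_{ay}=c_{bv}-c_{by}$. Frames with a common vertex therefore give the same $\lambda$. ■

*Normalising at $X$* means shifting by $-\lambda$. Afterwards $c=0$ on $E(X)$, and

$$c_{av}=c_{ay}\quad\text{if $a$ is a left end and $v\in\min X$, or $a$ is a right end and $v\in\max X$.} \tag{10}$$

Shifts outside $X$ preserve these properties.

### 5.1 Order matching constraints

**Theorem 5.2** *Let $R\ne\emptyset$. Inequality (8) defines a facet if and only if either $|R|\ge2$, or $n\ge3$ and $\min\{|H|,|K|\}=1$.*

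**Proof.** Suppose first that $1,2\in R$. Let $H_0$ and $K_0$ be $H$ and $K$ without the vertices of the requests in $R$. Write $\tau_j$ for the sequence $p_jd_j$. For $j\in R$, inserting $\tau_j$ into an arc creates no bad exit.

Let $\mathcal G$ be the set of paths obtained from some $s\,K_0\,H_0\,t$ by inserting all $\tau_j$, $j\in R\setminus\{1\}$, one after another in any order. Let $E_1$ be the set of edges of these paths. It contains every edge not incident with $p_1$ or $d_1$, except possibly those in $[s:H_0]$, $[K_0:t]$ and $[K_0:H_0]$.

**1. The cost of an arc depends only on its tail.** Inserting $\tau_1$ anywhere in a path of $\mathcal G$ gives a tight tour. Hence

$$\Delta(a,b)=c_{ab}-c_{ap_1}-c_{d_1b}$$

is constant over the arcs of that path. Every path of $\mathcal G$ contains some arc $\tau_j$ with $j\in R\setminus\{1\}$, and one path contains them all. So $\Delta$ is constant over all arcs used in $\mathcal G$.

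Shift at each neighbour $b\ne p_1$ of $d_1$ to get $c_{d_1b}=0$, and then at $p_1$ to get $\Delta=0$. Every arc $(a,b)$ used in $\mathcal G$ now costs $f(a):=c_{ap_1}$.

**2. The function $f$ is constant on $K\setminus\{d_1\}$ and on $H\setminus\{p_1\}$.** For distinct $j,l\in R\setminus\{1\}$, both $p_jp_ld_ld_j$ and $p_lp_jd_jd_l$ occur in $\mathcal G$. Thus $f(p_j)=f(p_l)$ and $f(d_j)=f(d_l)$.

Let $b\in K_0$ be followed by $b'$ in $s\,K_0\,H_0\,t$. Replace $b$ by $p_2p_1d_1d_2\,b$ or by $p_2p_1d_1\,b\,d_2$, and put the remaining $\tau_j$ directly after $s$. Both tours are tight, so $c_{bb'}=c_{d_2b'}$. That is, $f(b)=f(d_2)$.

Let $a\in H_0$ be preceded by $a'$. Replace $a$ by $a\,p_2p_1d_1d_2$ or by $p_2\,a\,p_1d_1d_2$, and put the remaining $\tau_j$ directly before $t$. This gives $f(a')+f(p_2)=f(a')+f(a)$.

**3. Reduction to zero.** Let $\alpha$ and $\beta$ be the values of $f$ on $K\setminus\{d_1\}$ and $H\setminus\{p_1\}$. An arc that is not a bad exit has coefficient one in (8) exactly when its tail is in $H$. We subtract $(\beta-\alpha)w$ and the constant vector $\alpha$, which is a potential, and then shift at $s$ and $d_1$. Now $c$ vanishes on $E_1$ and on all edges at $p_1$ or $d_1$ other than $p_1d_1$.

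The tour formed by $p_1p_2d_2d_1$, the remaining $\tau_j$ and $K_0H_0$ gives $c_0=0$. Any tour from Step 1 then gives $c_{p_1d_1}=0$.

Let $\tau$ be the concatenation of all $\tau_j$, $j\in R\setminus\{1\}$. For $b\in H_0^p$ and $a\in K_0^d$, the tight tours

$$b\;\tau_1\;K_0\;\tau\;(H_0\setminus\{b\})\qquad\text{and}\qquad(K_0\setminus\{a\})\;\tau_1\;H_0\;\tau\;a$$

give $c_{sb}=c_{at}=0$.

Finally let $a\in K_0$ and $b\in H_0$ be arbitrary, and start from $\tau_1K_0H_0\tau$. If $a$ is a pickup with partner in $K_0$, move that partner to the end. If $b$ is a delivery with partner in $H_0$, move that partner to the front. What remains of $K_0$ can now end with $a$, and what remains of $H_0$ can begin with $b$. This tight tour gives $c_{ab}=0$. So $c=0$, and (F1) applies.

**4. The case $R=\{1\}$.** If $|H|,|K|\ge2$, the face lies in that of (5), which is a facet by Theorem 5.4 below. Take $v\in K\setminus\{d_1\}$. The tour $(K^p\setminus\{v\})\,H^p\,v\,(K^d\setminus\{v\})\,H^d$ has exactly one exit, and it is bad. So (F2) applies.

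If $|H|=1$ or $|K|=1$, the face is $x_{p_1d_1}=1$. For $n=2$ it contains three tours, while $\dim\mathcal P=4$, so it is not a facet.

For $n\ge3$, repeat Step 1 with $\mathcal G$ the set of all tours on the requests $2,\dots,n$. These tours are linked by exchanges of adjacent vertices, and each exchange preserves at least two arcs. So $\Delta$ is again constant. An incomparable pair occurs as an arc in both directions, so $f$ is constant on $N\setminus\{p_1,d_1\}$. Hence $c$ agrees with a potential on all edges except $p_1d_1$, and (F1) applies to $x_{p_1d_1}\le1$. ■

**Corollary 5.3** *Inequality (4) defines a facet if and only if $H=\{p_j:j\in J\}$ and either $|J|\ge2$ or $n\ge3$.*

**Proof.** For such a handle, (4) and (8) coincide. For any other handle, $J\ne R$ or $H^d\ne\emptyset$. The tour formed by all $\tau_j$, $j\in R$, followed by $K_0H_0$ is then tight for (8) but not for (4). Apply (F2). ■

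### 5.2 Precedence constraints

**Theorem 5.4** *Let $R\neq\emptyset$. Inequality (5) defines a facet if and only if $|H|\ge2$ and $|K|\ge2$. Otherwise all tours are tight.*

Theorem 5.8 of [6] assumes $|R|=1$. Its statement also admits $|H|=1$, a case that has to be excluded.

**Proof.** Fix a pickup $y\in H$ with partner $z\in K$. If $H=\{y\}$ or $K=\{z\}$, every tour has exactly one exit. Otherwise take $u\in H\setminus\{y\}$ and $v\in K\setminus\{z\}$. One of $y\,z\,u\,v$ and $y\,v\,u\,z$ respects $\prec$, so some tour is not tight.

All tours with $\rho(H)=1$ or $\rho(K)=1$ are tight. Normalise at $H$ and at $K$ using all frames. For a set of size two, connectivity follows from Lemma 3.1. Put $\mu=c_{yz}$.

**1. Edges $uv$ with $u\in H$ and $v\in K$.** By (10), $c_{yv}=\mu$ for $v\in K^p$, and $c_{uz}=\mu$ for $u\in H^d$. Applying (10) again settles three cases:

- If $u$ and $v$ are pickups, then $c_{uv}=c_{yv}=\mu$.
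- If $u$ and $v$ are deliveries, then $c_{uv}=c_{uz}=\mu$.
- If $u\in H^d$ and $v\in K^p$, then $c_{uv}=c_{yv}=\mu$ when $u$ is loose in $H$, and $c_{uv}=c_{uz}=\mu$ otherwise.

For the fourth case, vary the orderings of $H^p$ and $K^d$ in the tight tour $K^pH^pK^dH^d$. The cost of the arc entering $H^p$ does not change: either it is $\mu$, or $K^p=\emptyset$ and $s$ is a left end for $H$. By reversal, the same holds for the arc leaving $K^d$. Thus $c=\mu$ on $[H^p:K^d]$ as well.

**2. Depot edges.** After adding $2\mu w$ and shifting by $-\mu$ on $H$, we have $c=0$ on $E(N)$. A tight tour with first customer $u$ and last customer $v$ now gives $c_{su}+c_{vt}=c_0$.

The tours $K^pHK^d$, $H^pKH^d$ and $K^pH^pK^dH^d$ realise all pairs $(u,v)$ in $K^p\times K^d$, $H^p\times H^d$ and $K^p\times H^d$. If $K^p$ or $H^d$ is empty, the tours $HK$ also realise $H^p\times K^d$. In either case the pairs form a connected bipartite graph on $N$. So $c$ is constant on the edges at $s$ and on those at $t$, and (F1) applies. ■

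### 5.3 Subtour elimination constraints

**Theorem 5.5** *If $O\ne\emptyset$, then (9) defines a facet.*

For $I=\emptyset$ and $n\ge3$ this is Theorem 5.14 of [6].

**Proof.** Put $T=N\setminus S$, $Z=T\setminus O$ and $S'=S^p\setminus\{p\}$. Fix $z\in O$, with partner $y\in S'$. If $I\ne\emptyset$, also fix a loose delivery $z'$ of $S$.

If $T=\{z\}$, then $\rho(S)=2-x_{zt}$, and (9) becomes $x_{pz}+x_{zt}\le1$. This is a facet by Theorem 5.4 with $H=\{p,z\}$. So let $|T|\ge2$. The tour $Z\,p\,S'\,O\,S^d$ is not tight.

**1. Edges at $S$.** All tours with $\rho(S)=1$ are tight, and $|S|\ge3$. Normalise at $S$, and shift so that $c_{ay}=0$ for all $a\in T\cup\{s\}$. By (10),

$$c=0\quad\text{on } E(S)\cup[T\setminus O:\min S]\cup[T\setminus I:\max S].$$

If $I=\emptyset$, then also $c=0$ on $[s:S]$.

**2. Edges inside $T$.** If $I=\emptyset$, the tours $S\,T$ give the frame $(y,t)$ of $T$. If $I\ne\emptyset$, the tours $p\,S'\,T\,S^d$ give the frame $(y,z')$. Let $\lambda$ be given by Lemma 5.1 for this frame. Since $c=0$ on $[y:T]$, we have $\lambda_u=\lambda_z$ for all $u\in\min T$.

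Let $r\in T\setminus\min T$. If $I\ne\emptyset$, then $c_{rz'}=c_{zz'}=0$, so $\lambda_r=\lambda_z$. If $I=\emptyset$, compare the tours $T^pST^d$ in which $T^d$ begins with $r\,z$ and with $z\,r$. They give $c_{rb}=c_{zb}$ for the next vertex $b\in T\cup\{t\}$, so again $\lambda_r=\lambda_z$. Thus $c$ is constant on $E(T)$.

Shift $w$ by $-\frac12$ on $S$ and by $\frac12$ on $V\setminus S$. The resulting vector is one on $E(T)$ and zero on all edges treated in Step 1. Subtracting a multiple of it, we obtain $c=0$ on $E(T)$.

The tours $T^pST^d$ show that $c$ is constant on $[T:t]$, and we make this constant zero by shifting at $t$. The same tours then give $c=c_0$ on $[s:T]$. If $I=\emptyset$, the tour $S\,T$ gives $c_0=0$.

**3. The remaining edges.** Each tour in this step has two runs of $S$ and uses one of the additional edges of (9), so it is tight. The tours

$$Z\;S'\;p\;O\;S^d \tag{11}$$

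give $c_{po}+c_{vt}=0$ for all $o\in O$ and $v\in S^d$. So $c_{po}=\eta$ and $c_{vt}=-\eta$ for a constant $\eta$.

If $I=\emptyset$, the tour $S'\,p\,z\,S^d\,(T\setminus\{z\})$ gives $\eta=0$. If $I\ne\emptyset$, we use the following tours in turn.

- The tour $S'\,p\,O\,Z\,S^d$, with $S'$ beginning at $v$ and $S^d$ at $z'$, gives $c_{sv}=c_0$. Taking $v=y$ shows that $c_0=0$, so $c=0$ on $[s:S']$.
- The tour $p\,Z\,S'\,S^d\,O$ gives $c_{sp}=0$.
- The tour $p\,S'\,O\,Z\,S^d$, with $S'$ ending at $y$ and $S^d$ beginning at $z'$, gives $\eta=0$.
- The tour $S'\,p\,O\,Z\,S^d$, with $Z$ ending at any $a\in I$ and $S^d$ beginning at any $v$, gives $c_{av}=0$.

In both cases only edges $vo$ with $v\in S'$ and $o\in O$ remain. The tour $Z\,S'\,o\,p\,S^d\,(O\setminus\{o\})$, with $S'$ ending at $v$, gives $c_{vo}=0$. ■

When $O=\emptyset$, inequality (6) is an ordinary subtour elimination constraint. The next result therefore classifies (6) completely.

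**Corollary 5.6** *(i) If $O\ne\emptyset$, then (6) defines a facet if and only if $I=\emptyset$.*

*(ii) Let $S\subseteq N$ and $|S|\ge2$. Then $x(S)\le|S|-1$ defines a facet if and only if $S\subseteq N^p$, or $S\subseteq N^d$, or $S$ is a single request and $n\ge3$.*

**Proof.** (i) If $I=\emptyset$, then (6) is (9). Otherwise the tour $p\,Z\,S'\,S^d\,O$ is tight for (9) but not for (6), and (F2) applies.

(ii) Theorem 5.4 and reversal settle the subsets of $N^p$ and $N^d$. Theorem 5.2 settles single requests. Let $S$ be any other set.

Suppose that $S$ has a loose vertex, which by reversal we may take to be a pickup. If $S$ contains a whole request, (11) shows that the face is strictly inside that of (9). If not, take $H=S$. The tour $K^pH^pK^dH^d$ shows that the face is strictly inside the facet (5).

Otherwise $S$ is a union of at least two requests. If $S=N$, all tours are tight. If $T=N\setminus S$ is nonempty, consider $x(S^d:V\setminus S)\ge1$. This is valid because the last vertex of $S$ is a delivery. It is tight whenever $\rho(S)=1$, and also for $p\,T\,(S^p\setminus\{p\})\,S^d$ with $p\in S^p$, but not for $S^p\,T\,S^d$. So (F2) applies. ■

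### 5.4 Generalised order constraints

In this subsection $Z=N\setminus(S_1\cup\dots\cup S_m)$.

**Theorem 5.7** *Inequality (7) defines a facet if and only if $Z$ contains a pickup and a delivery, and one of the following holds:*

*(a) $m=2$;*

*(b) $m=3$, no request has its pickup in some $S_{h+1}$ and its delivery in $S_h$, and at most one of the three sets contains a whole request.*

**Proof.** In a tight tour one set $S_h$ has two runs and every other set has one. The requests $(y_l,z_{l+1})$ force these runs to appear in the order $S_h,S_{h+1},\dots,S_{h-1},S_h$. A set with one run cannot contain the first customer.

**Necessity.** Suppose that $Z^p=\emptyset$. Every tight tour then starts in its split set, so $\rho(S_1)=1+x(s:S_1)$. Thus the face lies in the facet (5) with $K=S_1$. The tour

$$y_1\;(N^p\setminus S_1)\;(S_1\setminus\{y_1\})\;(N^d\setminus S_1)$$

lies in that facet but splits both $S_1$ and $S_2$, so (F2) applies. The case $Z^d=\emptyset$ follows by reversal.

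Suppose next that neither (a) nor (b) holds. After rotating the indices, we find an edge $e$ that no tight tour uses.

- If $m\ge4$, runs of $S_1$ and $S_3$ are never adjacent. Take $e=y_1z_3$.
- If $m=3$ and a request leads from $S_2$ to $S_1$, then one of these two sets is split, so $S_3$ is not. Take $e=sy_3$.
- If $m=3$ and both $S_1$ and $S_2$ contain whole requests, let $u$ be the pickup of one in $S_1$ and $v$ the delivery of one in $S_2$. Take $e=uv$. A tight tour could only traverse it from $u$ to $v$, and this would split both sets.

Consider a tour $N^pN^d$ in which $N^p$ begins with $y_1y_2$ and ends with $y_m$, while $N^d$ begins with $z_m$ and ends with $z_1z_2$. It avoids $e$ and is not tight. So (F2) applies with the face $x_e=0$.

**Sufficiency.** A tour that begins with $y_1y_2$ and ends with $z_1z_2$ is not tight. We call a vertex loose if it is loose in the set $S_h$ containing it.

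**1. Frames.** Let $a\in S_m\cup Z$ not be a successor of $S_1$. We show that $(a,z_2)$ is a frame of $S_1$. If $m=3$ and $a$ is a successor of $S_2$, start from

$$Z^p\,S_2^p\,S_3\,S_1\,S_2^d\,Z^d.$$

In all other cases start from

$$Z^p\,S_m^p\,S_1\cdots S_{m-1}\,S_m^d\,Z^d.$$

We can move $a$ directly before $S_1$ and let $z_2$ directly follow $S_1$, and the result is a tight tour.

By reversal, $(y_m,b)$ is a frame whenever $b\in S_2\cup Z$ is not a predecessor of $S_1$. These frames include $(y_m,z_2)$, so they form a connected graph. The same holds for every $S_h$, and we normalise at each of them.

Put $g_h(a)=c_{ay_h}$. By (10), $c_{av}=g_h(a)$ in both of the following cases:

$$\begin{aligned}&v\in\min S_h,\ \text{and } a\in S_{h-1}\cup Z\text{ is not a successor of }S_h;\\&v\in\max S_h,\ \text{and } a\in S_{h+1}\cup Z\text{ is not a predecessor of }S_h.\end{aligned} \tag{12}$$

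If $v$ is loose, then under (a) or (b) this covers all $a\in N\setminus S_h$. In particular, all edges between loose vertices of $S_h$ and $S_{h+1}$ have the same cost $\mu_h$.

**2. The values $\mu_h$ and $g_h(a)$, $a\in Z$, do not depend on $h$.** Let $A_h$ list the whole requests in $S_h$ and then its loose pickups. Let $B_h$ list its loose deliveries. The *basic tour of type $h$* is

$$Z^p\;A_h\;S_{h+1}\cdots S_{h-1}\;B_h\;Z^d,$$

where each $S_l$, $l\ne h$, is traversed from $y_l$ to $z_l$.

There are $m$ *gaps* between the successive parts from $A_h$ to $B_h$, each bounded by two loose vertices. Moving vertices of $Z$ into gaps preserves tightness whenever it respects $\prec$. A pickup can always go into the first gap, and a delivery into the last. A vertex whose partner lies in $S_h\cup Z$, and stays in place, can go into any gap.

Comparing basic tours of different types shows that

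$$g_h(q)+g_h(r)\ \text{ is independent of } h\qquad(q\in Z^p,\ r\in Z^d). \tag{13}$$

Let $m=3$, and write $\mu_l=\nu_l+\nu_{l+1}$. Any $a\in Z$ can go into all three gaps of a suitable type. So $g_l(a)+g_{l+1}(a)-\mu_l$ is independent of $l$, and hence so is $g_l(a)-\nu_l$. Since $Z^p$ and $Z^d$ are nonempty, (13) gives $\nu_1=\nu_2=\nu_3$. The claim follows.

Let $m=2$, so that $\mu_1=\mu_2$. Put $\theta=g_2-g_1$, and take $q\in Z^p$ and $r\in Z^d$. If they are partners, compare placing $q\,r$ in the first gap and in the second. Otherwise choose $h$ so that the partner of $q$ is in $S_h\cup Z$, and compare $q\,r$ with $r\,q$ in the last gap. Either way $\theta(q)=\theta(r)$. By (13), $\theta(q)=-\theta(r)$. Hence $\theta=0$ on $Z$.

Let $\mu$ be the common value of the $\mu_h$. Add $\mu w$, shift by $-\mu/2$ on all the sets $S_h$, and then shift on $Z$. We obtain $\mu_h=0$ and $g_h=0$ on $Z$, while (12) and $c=0$ on $E(S_h)$ remain true.

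**3. Edges inside $Z\cup\{s,t\}$.** Any two vertices $a,b\in Z$ can be placed, in one basic tour, either in a common gap or in different gaps. If they are partners, use the first and last gaps. If not, choose the type so that $a$ can go into every gap. The two costs differ by $c_{ab}$, so $c_{ab}=0$.

The basic tours now give $c_{sq}+c_{rt}=c_0$ for all $q\in Z^p$ and $r\in Z^d$. After shifting at $s$ and $t$, these costs and $c_0$ are zero.

**4. The other depot edges.** Let $v\in S_h^p$. In a basic tour of type $h$, move all of $Z^p$ into the first gap. If $v$ is loose, also move the whole requests of $S_h$ to the end of $B_h$. The tour can now begin with $v$, and every gap is still bounded by loose vertices. The arc entering $Z^d$ costs zero by (12). So $c_{sv}=0$. By reversal, $c_{vt}=0$ for all $v\in S_h^d$.

**5. Edges at vertices that are not loose.** Let $v\in S_h$ not be loose, and let $a\in N\setminus S_h$ be loose or lie in $Z$. By reversal we may assume that $v$ is a pickup. If the first case of (12) applies, then $c_{av}=g_h(a)=0$.

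Otherwise $a\in S_{h+1}$, or $a\in Z$ is a successor of $S_h$. Take the tour

$$Z^p\,S_h^p\,S_{h+1}\cdots S_{h-1}\,S_h^d\,Z^d,$$

with $S_h^p$ running from $y_h$ to $v$, with $S_h^d$ beginning at $z_h$, and with $a$ moved directly after $v$. Each $S_l$, $l\ne h$, has at least two loose vertices, so we can let it begin and end at loose vertices. The tour is tight, and all its edges except $av$ are known to cost zero. Thus $c_{av}=0$.

Finally, suppose that $a$ and $v\in S_h$ lie in different sets $S_l$ and neither is loose. Then $m=2$, and (12) gives $c_{av}=c_{ay_h}$, which we have just shown to be zero. Hence $c=0$, and (F1) applies. ■

**Remark 5.8** The order constraint $x_{p_id_j}+x_{p_jd_i}\le1$ of Ruland [13], where $i\neq j$, defines a facet exactly when $n\ge3$. The example given in [6] has $n=2$.

In case (b), label the sets so that only $S_1$ may contain whole requests. Each request can then be placed in $S_1,S_2,S_3,Z$ in $16-3-2=11$ ways, and almost all placements satisfy the remaining conditions. This gives the $(1-o(1))11^n$ inequalities mentioned in the introduction.

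## 6 Conclusions and future work

We have determined the affine hull of the symmetric travelling salesman polytope under arbitrary precedence constraints. For the PDTSP we have classified the facets in four known classes of inequalities, and we have enlarged two of these classes by adding depot edges.

The facet results concern the PDTSP only, and their extension to other partial orders remains open. It would also be useful to lift the generalised order constraints with $m\ge4$ to facets, and to test (8) and (9) in a branch-and-cut algorithm.
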